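# Rate-optimal feature screening for additive models with multivariate response and bounded conditional second moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study screening in an additive model with $p$ predictors and $q$ responses, using the generalized correlation based projection index of Liu, Li and Zhang with $d$ spline functions. We assume that the predictor densities are bounded above and below, that the response covariance has eigenvalues of a known order $\sigma^2$, and that the conditional second moment matrices are bounded at that order. When $p\ge n$ and $\log p$ is at most a small multiple of $n$, a trimmed estimator retains, with high probability, every predictor whose index exceeds a constant times
$$\sigma^2\{d\sqrt{q\log p}+d\log p+(\log p)^2\}/n^2,$$
and discards every predictor whose index is zero. No tail condition or restriction on $q$ is needed. If $d\le n$ and $qd\log p\le n^2$, no procedure can lower the order of this threshold, even for Gaussian errors. Without the conditional moment bound, the upper bound holds with an extra factor $d^2$. Under the corresponding restrictions we also obtain the minimax threshold over Hölder classes of known smoothness.

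**KEYWORDS** Sure screening; additive model; multivariate response; heavy tails; minimax rate

**AMS SUBJECT CLASSIFICATIONS** 62G08; 62G35; 62C20

## 1. Introduction

Genomic and imaging studies often record many outcomes together with far more predictors than subjects. Penalized methods such as the Lasso [1] and SCAD [2] are then usually preceded by a screening step, following Fan and Lv [3]. The main question about this step is how weak a signal it can keep while discarding the noise variables.

For a single response, Hall and Miller [4] ranked predictors by generalized correlation. Fan et al. [5] used marginal spline regression in additive models, and Chang et al. [6] and Han [7] developed versions based on empirical likelihood and on convex losses. Wahl [8] showed that, for Gaussian errors and independent predictors, $d$-dimensional components can be selected once their squared norms are of order $(\sqrt{d\log p}+\log p)/n$. For several responses there are methods based on distance correlation [9], linear projection [10], rank canonical correlation [11] and kernels [12]. Park et al. [13] screen high-dimensional outcomes and predictors together, and Kolar et al. [14] obtained sharp results in a multi-task normal means model.

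The closest work is that of Liu et al. [15], who introduced generalized correlation based projection screening (GCPS) for the additive model with multivariate response. Suppose that $q=O(n^\beta)$, $d=O(n^\gamma)$, $\log p=O(n^a)$, and that their index $\omega_j$ is at least of order $n^{-\tau}$ for every active predictor. Their Theorem 1 gives uniform estimation of $\omega_j$ and sure screening under exponential moment conditions. After its free parameter is optimized, it covers the range
$$a<(1-2\tau-8\beta-12\gamma)/3. \tag{1}$$
In particular, $q$ must be smaller than $n^{1/8}$ and $\log p$ smaller than $n^{1/3}$. To our knowledge, the optimal signal level for this problem with diverging $q$ has not been determined, even for Gaussian errors.

In this paper we keep the population index of [15] and change its estimator. The results are as follows.

- Under the density, eigenvalue and signal conditions of [15] alone, sure screening holds for $a<1-(\tau+3\gamma)/2$ and every $q$. With bounded fourth moments, $\omega_j$ is estimated uniformly to order $n^{-\tau}$ when $a<1-2\tau-\max(4\beta,3\gamma/2)$. Both ranges strictly contain (1).
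- With bounded conditional second moments we attain the threshold displayed in the abstract. It is minimax when $d\le n$ and $qd\log p\le n^2$.
- Under the Hölder condition of [15] we find, in the corresponding range, the minimax threshold for the index defined without spline approximation. Its form changes at $q\asymp\log p$.

Several ingredients come from earlier work. For $d=1$ and a fixed error probability, the term $\sqrt q/n^2$ is the classical Gaussian rate for the fourth power of an $\ell_4$ norm [16,17], and our lower bound uses priors of the type in [17]. The robust U-statistics of Joly and Lugosi [18] would give a null error of order $\sigma^2d\sqrt q(\log p)^2/n^2$, which is too large here. The use of block means, and of a large subsample all of whose large subsets behave well, comes from robust mean estimation [19–21]. We tune by Lepski's method [22], and our fast variant learns a direction on one subsample and tests it on another, as in [23]. The main new step is the analysis of a doubly truncated quartic kernel in Lemma 2.

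Section 2 describes the procedures and states their properties. Section 3 is a short discussion, and the proofs are in the Appendix.

## 2. Trimmed generalized correlation based projection screening

We observe $n$ independent copies of $(\boldsymbol x,\boldsymbol y)\in[0,1]^p\times\mathbb R^q$, where
$$y_k=\sum_{j=1}^p m_{kj}(x_j)+\varepsilon_k,\qquad k=1,\dots,q.$$
As in [15], the components and the errors have mean zero. The active set is $\mathcal M=\{j:Em_{kj}^2(x_j)>0\text{ for some }k\}$, and $\Sigma=E\boldsymbol y\boldsymbol y^\top$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.1. Generalized correlation

Let $\Psi$ be the vector of $d\ge\ell+1$ B-splines of fixed degree $\ell\ge1$ on equally spaced knots, normalized to sum to one. Put $\Psi_j=\Psi(x_j)$ and $G_j=E\Psi_j\Psi_j^\top$. Let $f_{kj}=E(y_k\mid x_j)$, and let $f_{nkj}$ be its $L^2(P)$ projection on the spline space. The generalized correlations and the index of [15] are
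$$\phi_{kj}=Ef_{nkj}^2=(Ey_k\Psi_j)^\top G_j^{-1}(Ey_k\Psi_j),\qquad \omega_j=\boldsymbol\phi_j^\top\Sigma^{-1}\boldsymbol\phi_j,$$
where $\boldsymbol\phi_j=(\phi_{1j},\dots,\phi_{qj})^\top$. Replacing $\phi_{kj}$ by $\phi^*_{kj}=Ef_{kj}^2$ defines the spline-free index $\omega_j^*$.

We use positive definite working matrices $A$ and $H_j$ in place of $\Sigma^{-1}$ and $G_j^{-1}$. They are deterministic or computed from independent data. Define the $q\times d$ matrices
$$Z_j=u^{-1}\boldsymbol y\Psi_j^\top H_j^{1/2},\qquad \mu_j=EZ_j,$$
where the scale $u$, specified in Fact 3 below, ensures that
$$E\langle V,Z_j\rangle^2\le (n/8)\|V\|^2\quad\text{for all }V. \tag{2}$$
Write $U[k]$ for the $k$th row of a matrix $U$. Let $U\circ U'\in\mathbb R^q$ have entries $\langle U[k],U'[k]\rangle$. The working index is
$$\tilde\omega_j=u^4(\mu_j\circ\mu_j)^\top A(\mu_j\circ\mu_j).$$
It equals $\omega_j$ when $A=\Sigma^{-1}$ and $H_j=G_j^{-1}$.

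### 2.2. Screening method

Fix an error probability $\delta\in(0,1)$ and set
$$L=\log(np/\delta),\qquad K=\lceil L\rceil+3,\qquad r=(d\sqrt{qK}+dK+K^2)^{1/4}.$$
Let $A_0=A/\|A\|_{\rm op}$, $i_n=\lceil\log_2n\rceil$ and $\mathcal B=\{2^ir:0\le i\le i_n\}$. For each $j$ we carry out four steps.

*Step 1.* Split the sample into four equal parts. Divide part $i$ into $K_i=32^iK$ blocks of size $\lfloor n/(4K_i)\rfloor$, discarding leftover observations. For a set $S$ of blocks in part $i$, let $\bar W^{(i)}_S$ be the average of $Z_j$ over these blocks.

*Step 2.* For $B\in\mathcal B$ put $\rho=(2Br+\sqrt{qd})/\sqrt K$. Let $P_U$ be the coordinate projection of $\mathbb R^q$ that sets coordinate $k$ to zero when $\|U[k]\|>\rho$. Define
$$w_B(U_1,U_2)=\operatorname{clip}\{A_0P_{U_1}(U_1\circ U_2)\},\qquad F_B(U_1,\dots,U_4)=w_B(U_1,U_2)^\top(U_3\circ U_4),$$
where clip projects each coordinate onto $[-2B^2,2B^2]$.

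*Step 3.* For a real function $g$ of a matrix, define
$$\mathbb T_ig=\min_S\max_{S'}g\big(\bar W^{(i)}_{S\cap S'}\big),$$
where $S$ and $S'$ range over sets of at least $3K_i/4$ blocks. Put $\hat\theta_B=\mathbb T_1\mathbb T_2\mathbb T_3\mathbb T_4F_B$, with $\mathbb T_i$ acting on the argument $U_i$.

*Step 4.* Let $C_*$ be the absolute constant of Lemma 2. Let $\hat B$ be the smallest $B\in\mathcal B$ such that $|\hat\theta_B-\hat\theta_{B'}|\le2C_*B'^3r$ for all $B'\ge B$ in $\mathcal B$. Set
$$\hat\omega_j=u^4\|A\|_{\rm op}\hat\theta_{\hat B},\qquad \widehat{\mathcal M}_\nu=\{j:\hat\omega_j\ge\nu\}.$$

### 2.3. Multiresolution and fast procedures

Many responses may carry weak, rapidly oscillating signals that a single spline space misses. To detect them, start from a dimension $d_0$ and put $d_i=2^id_0$. Let $\hat\Lambda_{ji}=\mathbb T_3\mathbb T_4\langle U_3,U_4\rangle$, computed with $d_i$ splines. The *multiresolution set* $\widehat{\mathcal M}^*$ contains $j$ if $\hat\omega_j\ge\nu$ at dimension $d_0$, or if
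$$\hat\Lambda_{ji}\ge C_1(\sqrt{qd_iK}+K)\quad\text{for some }1\le i\le i_n.$$

Step 3 needs $(np/\delta)^{O(1)}$ kernel evaluations, with a very large exponent. The following variant avoids the enumeration. Suppose that $|\mathcal M|\le s$ for a known $1\le s\le p$. Put $R=\lceil\log_2(2s/\delta)\rceil$ and replace $Z_j$ by $Z_j/\sqrt R$. Divide each of the first three parts into $R$ blocks and the fourth into $16K$ blocks, and call the block means $W_b^{(i)}$. Form the directions
$$V_{b,B}=\operatorname{diag}\{w_B(W^{(1)}_b,W^{(2)}_b)\}\,W^{(3)}_b,\qquad b\le R,\ B\in\mathcal B.$$
The *fast set* $\widehat{\mathcal M}^{\rm f}$ contains $j$ if, for one of these directions $V$, at least half of the block means $W$ of the fourth part satisfy $\langle V,W\rangle>8\sqrt K\|V\|$.

### 2.4. Theoretical properties

The quantities $p,q,d$ and $\sigma\in(0,1]$ may depend on $n$. We use the following conditions.

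**(A1)** The density of each $x_j$ lies between two fixed positive constants on $[0,1]$.

**(A2)** $D_1\sigma^2I\preceq\Sigma\preceq D_2\sigma^2I$ for positive constants $D_1,D_2$.

**(A3)** $E(\boldsymbol y\boldsymbol y^\top\mid x_j)\preceq D_2\sigma^2I$ almost surely, for every $j$.

**(A4)** All $f_{kj}$ are Hölder smooth of order $\alpha\in(1/2,\ell]$, with a fixed positive Hölder constant.

Conditions (A1) and (A4) are Conditions (C2) and (C1) of [15], and (A2) with $\sigma^2=1/q$ is their (C7). Condition (A3) is not assumed in [15], and we use it only for the sharp rates. We set $\lambda=1$ when (A3) is assumed and $\lambda=d$ otherwise.

The working matrices must satisfy
$$\kappa^{-1}I\preceq\sigma^2A\preceq\kappa I,\qquad \kappa^{-1}I\preceq H_j/d\preceq\kappa I \tag{3}$$
for a constant $\kappa$. The default choice is $A=\sigma^{-2}I$ and $H_j=dI$. The procedures take $\sigma$ and the constants in the conditions as known. Unless stated otherwise, constants depend only on $\ell$, $\kappa$ and the constants in the conditions.

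**Fact 1.** Under (A1), $D_3d^{-1}I\preceq G_j\preceq D_4d^{-1}I$ for positive constants $D_3,D_4$ [24].

**Fact 2.** Under (A1) and (A4), $0\le\phi_{kj}^*-\phi_{kj}=E(f_{kj}-f_{nkj})^2\le D_5d^{-2\alpha}$ for a constant $D_5$ [25].

**Fact 3.** Under (A1), (A2) and (3), inequality (2) holds with $u^2=8\kappa D_2\max(1,D_4)\lambda\sigma^2/n$. Moreover,
$$u^2\|\mu_j[k]\|^2\asymp\phi_{kj},\qquad \tilde\omega_j\asymp\omega_j\asymp\sigma^{-2}\|\boldsymbol\phi_j\|^2.$$

We use this value of $u$ and define
$$\Delta=\lambda^2\sigma^2\,\frac{d\sqrt{qL}+dL+L^2}{n^2}.$$

**Theorem 1.** *Assume (A1), (A2) and (3). There are constants $c_0,C>0$ such that, if $L\le c_0n$, then with probability at least $1-\delta$,*
$$|\hat\omega_j-\tilde\omega_j|\le C\big(\tilde\omega_j^{3/4}\Delta^{1/4}+\Delta\big)\quad\text{for all }j. \tag{4}$$
*On the same event, for every $\nu\ge C\Delta$,*
$$\{j:\omega_j\ge C\nu\}\subseteq\widehat{\mathcal M}_\nu\subseteq\{j:\omega_j\ge\nu/C\}. \tag{5}$$
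*In particular, if $\min_{j\in\mathcal M}\omega_j\ge C^2\Delta$, then $P(\mathcal M\subseteq\widehat{\mathcal M}_{C\Delta})\ge1-\delta$.*

The theorem allows $q>n$ and uses no moment beyond the second. The right-hand inclusion in (5) controls false selections. In the parametrization of [15] we obtain the following.

**Corollary 1.** *Assume (A1) and (A2) with $\sigma^2=1/q$. Let $\beta,\gamma,\tau\ge0$, $c>0$, $0<a<1$, $d=O(n^\gamma)$ and $\log p=O(n^a)$. Take $\delta=\exp(-n^a)$. The following statements hold for large $n$.*

*(i) If $\min_{j\in\mathcal M}\omega_j\ge2cn^{-\tau}$ and $a<1-(\tau+3\gamma)/2$, then $P(\mathcal M\subseteq\widehat{\mathcal M}_{C\Delta})\ge1-\exp(-n^a)$, for any $q$.*

*(ii) If (A3) holds and $q\asymp n^\beta$, the restriction on $a$ in (i) can be replaced by*
$$\max\{\gamma+(\beta+a)/2,\ \gamma+a,\ 2a\}<2+\beta-\tau. \tag{6}$$

*(iii) Suppose that $\max_kEy_k^4=O(1)$, $q=O(n^\beta)$ and $a<1-2\tau-\max(4\beta,3\gamma/2)$. With working matrices estimated from half of the sample as described in the proof,*
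$$P\Big(\max_j|\hat\omega_j-\omega_j|\ge cn^{-\tau}\Big)\le3\exp(-n^a).$$

The conditions of [15], with $a$ in the range (1), imply the hypotheses of (i) and (iii). Both conclusions of their Theorem 1 therefore hold for the new estimator, under weaker assumptions and in a larger range.

The plug-in estimator of [15] does not satisfy (4). To see this, let $\boldsymbol y\sim N(0,\sigma^2I)$ be independent of $x_j$, let $q\le n$, and suppose that the empirical Gram matrix is invertible. The plug-in estimates of $\phi_{kj}$ sum to a $\sigma^2\chi^2_{qd}/n$ variable, and the sample covariance has operator norm $O_P(\sigma^2)$. By the Cauchy–Schwarz inequality, the plug-in index is at least of order $\sigma^2qd^2/n^2$ in probability, although $\omega_j=0$. This is much larger than $\Delta$ when $d\sqrt q\gg L$.

For the spline-free index, define
$$d_*=\{n^2\sigma^{-4}\min(1,q/L)\}^{1/(4\alpha+1)},\qquad \Delta_*=\sigma^2\,\frac{d_*\sqrt{qL}+d_*L+L^2}{n^2}.$$

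**Theorem 2.** *Assume (A1)–(A4) and $L\le c_0n$. Use the default working matrices, $d_0=\ell+\lceil d_*\rceil$ and $\nu=C_1\Delta_*$, where $C_1$ is a sufficiently large constant. There is a constant $C$ such that, with probability at least $1-\delta$,*
$$\{j:\omega_j^*\ge C\Delta_*\}\subseteq\widehat{\mathcal M}^*\subseteq\{j:\omega_j^*>0\}.$$

For $\sigma=1$ this threshold is
$$\Delta_*\asymp\frac{L^2}{n^2}+\begin{cases}q^{1/(4\alpha+1)}(L/n^2)^{4\alpha/(4\alpha+1)},&q\le L,\\[2pt] \sqrt{qL}\;n^{-8\alpha/(4\alpha+1)},&q>L.\end{cases}$$

We next show that these thresholds cannot be lowered. Let $\mathcal G$ be the class of models $\boldsymbol y=\boldsymbol f(x_{j_0})+\boldsymbol\varepsilon$ in which the predictors are independent and uniform, $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$ is independent of them, $\int\boldsymbol f=0$ and $\sup_x\|\boldsymbol f(x)\|\le\sigma$. These models satisfy (A1)–(A3) with $D_1=1$ and $D_2=2$.

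**Theorem 3.** *Let $p\ge2^{16}$ and $\log p\le n$. Compute $\Delta$, $d_*$ and $\Delta_*$ with $L=\log p$ and $\lambda=1$. There is a constant $c>0$ such that the following hold for every screening rule $\widehat{\mathcal M}$.*

*(i) If $d\le n$ and $qdL\le n^2$, some model in $\mathcal G$ has $\omega_{j_0}\ge c\Delta$ and*
$$P\big(j_0\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p\big)\le1/2. \tag{7}$$

*(ii) If $d_*\le n$ and $qd_*L\le n^2$, some model in $\mathcal G$ satisfies (A4), $\omega^*_{j_0}\ge c\Delta_*$ and (7).*

For $p\ge n$ and $\delta=1/p$, the two values of $L$ differ by at most a factor of three. In the stated ranges, a signal above a large multiple of the threshold then lets our procedures return exactly $\{j_0\}$. At a small multiple, even a list of $\sqrt p$ predictors can miss $j_0$.

In particular, (6) is the exact boundary when $q\asymp n^\beta$, $d\asymp n^\gamma$, $\log p\asymp n^a$, $\max(a,\gamma)<1$ and $\beta+\gamma+a<2$. If its inequality is strictly reversed, no rule keeping at most $\sqrt p$ predictors has the sure screening property over this class.

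**Theorem 4.** *Assume the conditions of Theorem 1, $L\le c_0n$ and $|\mathcal M|\le s$, and use the default working matrices. If $\min_{j\in\mathcal M}\omega_j\ge CR^2\Delta$ for a sufficiently large constant $C$, then with probability at least $1-\delta$,*
$$\mathcal M\subseteq\widehat{\mathcal M}^{\rm f}\subseteq\{j:\omega_j>0\}.$$
*The procedure uses $O(npqd\,R\log n)$ arithmetic operations.*

If $s$ and $1/\delta$ are polynomial in $n$, the loss is only a factor $(\log n)^2$. The fast procedure then has the sure screening property throughout the ranges of Corollary 1(i) and (ii).

## 3. Conclusion and discussion

In the ranges of Theorem 3, we have determined up to constants the smallest GCPS index that permits sure screening. Bounded conditional second moments suffice to attain the Gaussian threshold, and the response covariance need not be estimated.

Like other marginal methods, ours needs each active predictor to have a marginal signal. The constants are conservative, and we make no claim about finite sample performance. We have not determined whether the factor $d^2$ is necessary without (A3), or what the threshold is when $qd\log p>n^2$. Adaptation to unknown $\sigma$ and $\alpha$ is also left open.

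## Appendix. Proofs

We condition throughout on any independent data used for the working matrices.

### A.1. Proof of Fact 3

Under (A3), Fact 1 gives
$$E(\boldsymbol y^\top VH_j^{1/2}\Psi_j)^2\le D_2\sigma^2E\|VH_j^{1/2}\Psi_j\|^2\le\kappa D_2D_4\sigma^2\|V\|^2.$$
Without (A3), the inequality $\|\Psi_j\|\le1$ bounds the left side by $\kappa d\,E\|V^\top\boldsymbol y\|^2\le\kappa D_2d\sigma^2\|V\|^2$. This proves (2). The comparisons hold because the eigenvalues of $H_j$ and $G_j^{-1}$ are all of order $d$, and those of $A$ and $\Sigma^{-1}$ are all of order $\sigma^{-2}$. ∎

### A.2. Two lemmas

All implied constants in this subsection are absolute. For a seminorm $\mathcal N$ on $\mathbb R^{q\times d}$, define
$$\mathsf e(\mathcal N)=\sup_\xi E\mathcal N(\xi),\qquad \mathsf w(\mathcal N)=\sup_{\|v\|\le1}\mathcal N(v).$$
The first supremum is over random matrices satisfying $E\langle V,\xi\rangle^2\le\|V\|^2$ for all $V$.

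**Lemma 1.** *Let $\xi_1,\dots,\xi_M$ be independent centred matrices with $E\langle V,\xi_b\rangle^2\le M\|V\|^2$ for all $V$. Fix at most ten seminorms. With probability at least $1-2e^{-M/16}$, there is a set $S^*$ with $|S^*|\ge3M/4$ such that*
$$\mathcal N\Big(|S|^{-1}\sum_{b\in S}\xi_b\Big)\le80\{\mathsf e(\mathcal N)+\sqrt M\,\mathsf w(\mathcal N)\}$$
*for each of these seminorms and every $S\subseteq S^*$ with $|S|\ge M/2$.*

*Proof.* Write $\mathcal N(v)=\sup_{V\in\mathcal U}\langle V,v\rangle$, where $\mathcal U$ is symmetric, compact and of radius $\mathsf w(\mathcal N)$. Put
$$\Gamma_{\mathcal N}=\sup_{V\in\mathcal U}\frac1M\sum_b|\langle V,\xi_b\rangle|.$$
Let $\epsilon_b$ be independent random signs. Symmetrization and the contraction inequality [26] give
$$E\Gamma_{\mathcal N}\le\sqrt M\,\mathsf w(\mathcal N)+2E\mathcal N\Big(M^{-1}\sum_b\epsilon_b\xi_b\Big)\le\sqrt M\,\mathsf w(\mathcal N)+2\mathsf e(\mathcal N).$$
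Let $\mathcal E$ be the set of samples on which $\Gamma_{\mathcal N}\le40\{\mathsf e(\mathcal N)+\sqrt M\,\mathsf w(\mathcal N)\}$ for all the given seminorms. Markov's inequality gives $P(\mathcal E)\ge1/2$.

Let $T$ be the Hamming distance from $(\xi_1,\dots,\xi_M)$ to $\mathcal E$. Applying the bounded differences inequality [27] to both tails of $T$ gives
$$P(T=0)\,P(T\ge t)\le\exp\big[-2\{(ET)^2+(t-ET)_+^2\}/M\big]\le e^{-t^2/M}.$$
Take $t=M/4$. With the stated probability, the sample agrees with a point of $\mathcal E$ on a set $S^*$ of at least $3M/4$ indices. For $S\subseteq S^*$, the seminorm of the average over $S$ is at most $M/|S|$ times the value of $\Gamma_{\mathcal N}$ at that point. ∎

Call $v$ *regular* for a family of seminorms if
$$\mathcal N(v)\le10^5\{\mathsf e(\mathcal N)+\sqrt K\,\mathsf w(\mathcal N)\}$$
for every member of the family. When $M\le32^4K$, the averages in Lemma 1 are regular.

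If $\mathcal N(v)=\|\mathcal Lv\|$ for a linear map $\mathcal L$, regularity gives
$$\|\mathcal Lv\|\lesssim\|\mathcal L\|_{\rm F}+\sqrt K\|\mathcal L\|_{\rm op}\lesssim\sqrt K\|\mathcal L\|_{\rm F}. \tag{8}$$
We apply (8) to linear functionals and to two other kinds of maps.

- The map $v\mapsto\operatorname{diag}(c)v$ has Frobenius norm $\sqrt d\|c\|$ and operator norm $\|c\|_\infty$.
- If $Q$ has column norms $g_k$, the map $v\mapsto Q(U\circ v)$ has squared Frobenius norm $\sum_kg_k^2\|U[k]\|^2$. Its operator norm is at most $\|Q\|_{\rm op}\max_k\|U[k]\|$.

**Lemma 2.** *Fix $\mu$, and put $\phi=\mu\circ\mu$ and $\theta=\phi^\top A_0\phi$. Let $B\ge\max(r,\|\phi\|^{1/2})$. Given $v_1,\dots,v_4$, put*
$$U_i=\mu+v_i,\qquad w=w_B(U_1,U_2),\qquad V=\operatorname{diag}(w)U_3.$$
*There are four families of at most ten seminorms each, the $i$th depending on the $v$'s only through $v_1,\dots,v_{i-1}$, with the following properties. If $v_1,v_2,v_3$ are regular for their families, then*
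$$|\langle V,\mu\rangle-\theta|+\sqrt K\|V\|\le C_*B^3r. \tag{9}$$
*If $v_4$ is also regular, then $|F_B(U_1,\dots,U_4)-\theta|\le C_*B^3r$. The constant $C_*$ is absolute.*

*Proof.* We repeatedly use
$$1\le\sqrt K\le r\le B,\qquad\sqrt{dK}\le r^2,\qquad d\sqrt{qK}\le r^4,\qquad q^{1/4}\sqrt{dK}\le r^3.$$
We also have $\|\mu[k]\|\le B\le\rho/2$ and $\sum_k\phi_k\le\sqrt qB^2$.

Put $h=A_0\phi$ and $t=dK/r^2$, so that $\|h\|\le B^2$. Choose a matrix $Q$ with
$$\|Qx\|^2=(h^\top x)^2+B^2\sum_{l:\phi_l>t}\phi_l(A_0x)_l^2\qquad(x\in\mathbb R^q),$$
and let $g_k$ be its column norms. Every row and column of $A_0$ has norm at most one. Using $\sum_{\phi_l>t}\phi_l\le B^4/t$ and $2\phi_k\phi_l\le\phi_k^2+\phi_l^2$, we get
$$\|g\|_\infty^2\le\|Q\|_{\rm op}^2\le2B^4,\qquad\|g\|^2\le B^4+B^6/t,\qquad\sum_kg_k^2\phi_k\le2B^6. \tag{10}$$

*The first family.* Take the five seminorms appearing on the left below. By (8) and (10), a regular $v_1$ satisfies
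$$\begin{aligned}
\|v_1\|&\lesssim\sqrt{qd}+\sqrt K\lesssim\sqrt K\rho,\\
\|\operatorname{diag}(\phi)v_1\|&\lesssim B^2(\sqrt d+\sqrt K)\lesssim Br\rho,\\
\|\mu\circ v_1\|&\lesssim B(q^{1/4}+\sqrt K),\\
\|Q(\mu\circ v_1)\|&\lesssim\sqrt KB^3,\\
\sqrt K\|\operatorname{diag}(g)v_1\|&\lesssim\sqrt{dK}(B^2+B^3/\sqrt t)+KB^2\lesssim B^3r.
\end{aligned} \tag{11}$$
Write $1_J$ for the projection onto the coordinates in $J$, and add a sixth seminorm,
$$\mathcal N_0(v)=\max_{|J|\le K}\|Q1_J(\mu\circ v)\|\le\sqrt K\Big(\sum_kg_k^2\langle\mu[k],v[k]\rangle^2\Big)^{1/2}.$$
By (10), $\mathsf e(\mathcal N_0)\le\sqrt{2K}B^3$ and $\mathsf w(\mathcal N_0)\le B\|Q\|_{\rm op}\le\sqrt2B^3$. Hence $\mathcal N_0(v_1)\lesssim B^3r$.

Now let $J=\{k:\|U_1[k]\|>\rho\}$ and $P=P_{U_1}=I-1_J$. For $k\in J$ we have $\|v_1[k]\|>\rho/2$. The first two bounds in (11) therefore give
$$|J|\lesssim K,\qquad\|1_J\phi\|\lesssim Br.$$
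Split $J$ into a bounded number of sets of size at most $K$. The bound on $\mathcal N_0(v_1)$ and the fourth line of (11) then give $\|QP(\mu\circ v_1)\|\lesssim B^3r$.

*The second family.* For $k\notin J$ we have $\|v_1[k]\|\le2\rho$. Take the four seminorms of $v_2$ on the left below. By (8), (10) and (11), a regular $v_2$ satisfies
$$\begin{aligned}
\|P(\mu\circ v_2)\|&\lesssim B(q^{1/4}+\sqrt K),\\
\|QP(\mu\circ v_2)\|&\lesssim\sqrt KB^3,\\
\|P(v_1\circ v_2)\|&\lesssim\|v_1\|+\sqrt K\rho\lesssim Br+\sqrt{qd},\\
\|QP(v_1\circ v_2)\|&\lesssim\sqrt K\|\operatorname{diag}(g)v_1\|\lesssim B^3r.
\end{aligned}$$
Consider
$$x=P(U_1\circ U_2)-\phi=-1_J\phi+P(\mu\circ v_1)+P(\mu\circ v_2)+P(v_1\circ v_2).$$
Adding the bounds for these four terms gives
$$\|Qx\|\lesssim B^3r,\qquad\sqrt{dK}\|x\|\lesssim\sqrt{dK}(Br+Bq^{1/4}+\sqrt{qd})\lesssim Br^3. \tag{12}$$

*The effect of clipping.* Put $z=A_0x$, so that $w=\operatorname{clip}(h+z)$. Separating the coordinates with $\phi_k>t$ from the others and using (12), we obtain
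$$\sum_k\phi_kz_k^2\le B^{-2}\|Qx\|^2+t\|x\|^2\lesssim B^4r^2.$$
Since $|h_k|\le B^2$, we have $|w_k-h_k-z_k|\le(|z_k|-B^2)_+\le z_k^2/B^2$. Also $\phi^\top h=\theta$ and $\phi^\top z=h^\top x$. Therefore
$$|\phi^\top w-\theta|\le|h^\top x|+B^{-2}\sum_k\phi_kz_k^2\lesssim B^3r. \tag{13}$$
From $|w_k|\le|h_k|+|z_k|$ and the definition of $w$,
$$\|\operatorname{diag}(w)\mu\|\lesssim B^3,\qquad\sqrt{dK}\|w\|\lesssim B^3r,\qquad K\|w\|_\infty\le2B^3r. \tag{14}$$

*The last two families.* The third family consists of $|\langle\operatorname{diag}(w)\mu,v\rangle|$ and $\|\operatorname{diag}(w)v\|$. Note that $\langle V,\mu\rangle-\phi^\top w=\langle\operatorname{diag}(w)\mu,v_3\rangle$. For any vector $w$ and a regular $v_3$, (8) gives
$$|\langle V,\mu\rangle-\phi^\top w|+\sqrt K\|V\|\lesssim\sqrt K\|\operatorname{diag}(w)\mu\|+\sqrt{dK}\|w\|+K\|w\|_\infty. \tag{15}$$
Together with (13) and (14), this proves (9).

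The fourth family is the single seminorm $|\langle V,v\rangle|$. A regular $v_4$ satisfies $|\langle V,v_4\rangle|\lesssim\sqrt K\|V\|$. Since $F_B=\langle V,\mu\rangle+\langle V,v_4\rangle$, the last assertion follows. ∎

### A.3. Proof of Theorem 1

Choose $c_0$ so that $K_4\le n/4$. Each block of part $i$ then has at least $n/(8K_i)$ observations. By (2), the centred block means satisfy the hypothesis of Lemma 1 with $M=K_i$.

Fix $j$ and use the notation of Lemma 2 with $\mu=\mu_j$. Fix $B\in\mathcal B$ with $B\ge\|\phi\|^{1/2}$. Conditionally on the earlier parts, apply Lemma 1 to part $i$ once for every choice of nonempty block sets $S_1,\dots,S_{i-1}$. In each application use the $i$th family of Lemma 2, with $v_l=\bar W^{(l)}_{S_l}-\mu$ for $l<i$.

Put $K_0=K$. Then $K_i/16=2K_{i-1}$ and $(K_1+\dots+K_{i-1})\log2\le K_{i-1}$. The total failure probability is thus at most
$$\sum_{i=1}^42^{K_1+\dots+K_{i-1}}\cdot2e^{-K_i/16}\le8e^{-K}.$$

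The operator $\mathbb T_i$ has the following property. Suppose that $|S^*|\ge3K_i/4$, and that $|g(\bar W_S^{(i)})-\theta|\le\eta$ for all $S\subseteq S^*$ with $|S|\ge K_i/2$. Then $|\mathbb T_ig-\theta|\le\eta$. For the upper bound choose $S=S^*$ in the minimum, and for the lower bound choose $S'=S^*$ in the maximum.

Outside the failure event, apply this property successively to $\mathbb T_4,\mathbb T_3,\mathbb T_2,\mathbb T_1$, each time with the earlier arguments fixed at regular values. Lemma 2 gives
$$|\hat\theta_B-\theta|\le C_*B^3r. \tag{16}$$
Since $|\mathcal B|\le n$ and $8npe^{-K}\le\delta/2$, this holds for all such $j$ and $B$ with probability at least $1-\delta/2$.

By (2), $\|\phi\|^{1/2}\le\|\mu\|\le\sqrt n$. Hence there is a smallest $B^*\in\mathcal B$ with $B^*\ge\|\phi\|^{1/2}$, and $B^*\le\max(r,2\|\phi\|^{1/2})$. By (16), $B^*$ passes the test in Step 4, so $\hat B\le B^*$. Comparing $\hat\theta_{\hat B}$ with $\hat\theta_{B^*}$ and using $\|\phi\|^2\le\kappa^2\theta$, we obtain
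$$|\hat\theta_{\hat B}-\theta|\le3C_*B^{*3}r\lesssim\theta^{3/4}r+r^4.$$
Multiplying by $u^4\|A\|_{\rm op}$ proves (4), because $u^4\|A\|_{\rm op}r^4\asymp\Delta$.

Young's inequality and Fact 3 now give $c'\omega_j-C'\Delta\le\hat\omega_j\le C'(\omega_j+\Delta)$ for positive constants $c',C'$. This implies (5) after enlarging $C$. ∎

### A.4. Proof of Corollary 1

Here $L=O(n^a)=o(n)$. With $\sigma^2=1/q$ and $\lambda=d$ we have $\Delta\le3d^3L^2/n^2$, which is $o(n^{-\tau})$ under (i). With $\lambda=1$, condition (6) gives $\Delta=o(n^{-\tau})$. Theorem 1 proves (i) and (ii).

For (iii) we use two published bounds, each for $n$ independent copies of a variable $X$.

- In a Hilbert space, the geometric median of suitable block means estimates $EX$ with error at most $C\{E\|X\|^2\log(2/\delta)/n\}^{1/2}$, with probability at least $1-\delta$. This requires $\log(2/\delta)$ to be at most a small multiple of $n$ [28].
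- For centred symmetric $d\times d$ matrices with $\|X\|_{\rm op}\le1$ and $\|EX^2\|_{\rm op}\le v$, we have $P(\|\bar X\|_{\rm op}\ge t)\le2d\exp\{-nt^2/(2v+2t/3)\}$ [29].

On the held-out half, apply the first bound to $\boldsymbol y\boldsymbol y^\top$, using $E\|\boldsymbol y\|^4=O(q^2)$, and call the estimate $\hat\Sigma$. Apply the second to the empirical Gram matrices $\hat G_j$, with $v=D_4/d$. With probability at least $1-2\delta$,
$$\eta:=q\|\hat\Sigma-\Sigma\|_{\rm op}+d\max_j\|\hat G_j-G_j\|_{\rm op}=O\big\{(q^2+\sqrt d)\sqrt{L/n}\big\}=o(n^{-\tau}).$$
On this event, $A=\hat\Sigma^{-1}$ and $H_j=\hat G_j^{-1}$ satisfy (3) with a fixed $\kappa$. We use them whenever they satisfy (3), and the default matrices otherwise.

On the same event, $u^2\|\mu_j[k]\|^2=\{1+O(\eta)\}\phi_{kj}$ and $\|A-\Sigma^{-1}\|_{\rm op}=O(q\eta)$. Since $\phi_{kj}\le Ey_k^2\le D_2/q$, we have $q\|\boldsymbol\phi_j\|^2=O(1)$. Thus $\tilde\omega_j=O(1)$ and $|\tilde\omega_j-\omega_j|=O(\eta)$, uniformly in $j$. Finally, $\Delta^{1/4}\lesssim d^{3/4}\sqrt{L/n}=o(n^{-\tau})$. Applying (4) to the other half completes the proof. ∎

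### A.5. Proof of Theorem 2

Use the last two families of Lemma 2 with $w=(1,\dots,1)^\top$. Inequality (15) and the argument of Section A.3 show that, with probability at least $1-\delta/2$,
$$\big|\hat\Lambda_{ji}-\|\mu_{ji}\|^2\big|\lesssim\sqrt K\|\mu_{ji}\|+\sqrt{qd_iK}+K \tag{17}$$
for all $j$ and $1\le i\le i_n$. Here $\mu_{ji}$ denotes $\mu_j$ at dimension $d_i$. Intersect this event with the event of Section A.3 at dimension $d_0\asymp d_*$.

If $\omega_j^*=0$, all the $\mu_{ji}$ vanish. By (4) and (17), $j$ is not retained when $C_1$ is large enough.

Now let $j$ be any predictor that is not retained. Write $\phi_k^{(i)}$ for $\phi_{kj}$ at dimension $d_i$, and $\phi_k^*$ for $\phi_{kj}^*$. By (5), (17) and Fact 3,
$$\sum_k(\phi_k^{(0)})^2\lesssim\sigma^2\Delta_*,\qquad\sum_k\phi_k^{(i)}\lesssim\frac{\sigma^2(\sqrt{qd_iL}+L)}n\quad(i\ge1).$$
Put $b_i=2D_5d_i^{-2\alpha}=2^{-2\alpha i}b_0$. The definition of $d_*$ gives
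$$b_0\asymp d_*^{-2\alpha}=\sigma^2\sqrt{d_*\max(1,L/q)}\,/n. \tag{18}$$
By Fact 2, $\phi_k^*>b_i$ implies $\phi_k^*\le2\phi_k^{(i)}$. Grouping the responses by the position of $\phi_k^*$ among the $b_i$ gives
$$\sum_k(\phi_k^*)^2\le4\sum_k(\phi_k^{(0)})^2+2\sum_{i=1}^{i_n}b_{i-1}\sum_k\phi_k^{(i)}+b_{i_n}\sum_k\phi_k^*.$$
The series $\sum_i2^{i(1/2-2\alpha)}$ converges. By (18), the middle term is therefore at most a constant times
$$\sigma^4n^{-2}\big\{d_*\sqrt{L\max(q,L)}+L\sqrt{d_*L}\big\}\lesssim\sigma^2\Delta_*.$$
Condition (A3) implies $\|E(\boldsymbol y\mid x_j)\|^2\le D_2\sigma^2$, so $\sum_k\phi_k^*\le D_2\sigma^2$. Since $b_{i_n}\le b_0/n$, the last term is also $O(\sigma^2\Delta_*)$. By (A2), $\omega_j^*\lesssim\Delta_*$, as required. ∎

### A.6. Proof of Theorem 3

Divide the responses by $\sigma$, so that the noise is standard normal. This divides both indices by $\sigma^2$. Write $f_k$ for the components of the rescaled regression function.

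*Basis functions.* We use orthonormal functions $e_1,\dots,e_N$ in $L^2[0,1]$ with mean zero, disjoint supports and $\|e_m\|_\infty^2\le C_eN$. We also use one function $e$ with mean zero, norm one and $\|e\|_\infty^2\le C_e$.

For (i), take $e(x)=\sqrt{12}(x-1/2)$. If $d-\ell\ge2\ell+2$, take $N=\lfloor(d-\ell)/(2\ell+2)\rfloor$, and let the $e_m$ be normalized differences of pairs of cardinal B-splines with disjoint supports. Otherwise take $N=1$ and $e_1=e$. All these functions lie in the spline space, and $N\asymp d$.

For (ii), take an infinitely differentiable $e$ supported in $(0,1)$. Put $N=\lfloor d_*\rfloor\ge1$ and $e_m(x)=\sqrt Ne(Nx-m+1)$.

In both cases $N\le n$ and $qNL\le n^2$.

*First prior.* For a small constant $\eta>0$, put
$$\pi=\min(1,\sqrt{L/q}),\qquad\varphi=\eta\sqrt{N\max(1,L/q)}\,/n.$$
Let $f_k=\zeta_k\sqrt{\varphi/N}\sum_m\epsilon_{km}e_m$, where the $\zeta_k$ are Bernoulli$(\pi)$, the $\epsilon_{km}$ are random signs, and all are independent. Then
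$$\varphi\le\eta,\qquad q\pi\varphi=\eta\sqrt{qNL}/n\le\eta,\qquad q\pi\varphi^2=\eta^2N\max(\sqrt{qL},L)/n^2.$$
Let $\mathcal F$ be the event $q\pi/2\le\sum_k\zeta_k\le2q\pi$. It is certain if $\pi=1$. Otherwise $q\pi\ge L$, and Chebyshev's inequality gives $P(\mathcal F)\ge1-4/L\ge1/2$. On $\mathcal F$, for small $\eta$,
$$\sup_x\sum_kf_k(x)^2\le2C_e\eta\le1,\qquad\sum_k\Big(\int f_k^2\Big)^2\ge\frac{\eta^2N\max(\sqrt{qL},L)}{2n^2}. \tag{19}$$

Let $P_0$ be the law of the sample with no signal, and $P_j$ its mixture law when $x_j$ is active. Given the design, the $q$ response columns are independent and identically distributed under each law. Bounding the Kullback–Leibler divergence for one column by $\log(1+\chi^2)$ gives
$$\mathrm{KL}(P_j\|P_0)\le q\log E\Big(\int e^{f_1f_1'}\Big)^n,$$
where $f_1'$ is an independent copy of $f_1$. The integral equals one unless $\zeta_1=\zeta_1'=1$. In that case $|f_1f_1'|\le C_e\varphi\le1$, and so
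$$\int e^{f_1f_1'}\le1+\frac\varphi N\sum_m\epsilon_{1m}\epsilon_{1m}'+C_e^2\varphi^2.$$
Because $N\le n$, the expectation of the $n$th power over the signs is at most
$$\exp\Big(\frac{n^2\varphi^2}{2N}+nC_e^2\varphi^2\Big)\le e^z,\qquad z=(1+C_e^2)\eta^2\max(1,L/q).$$
It follows that
$$\mathrm{KL}(P_j\|P_0)\le q\log\{1+\pi^2(e^z-1)\}\le2(1+C_e^2)\eta^2L.$$
For the last inequality, the middle expression equals $qz$ when $\pi=1$. When $\pi<1$ we have $z\le1$ and use $e^z-1\le2z$.

*Second prior.* Take the single function with $f_1=\sqrt{\eta L/n}\,e$ and $f_k=0$ for $k>1$, and let $\mathcal F$ be the whole prior space. Then $\sup f_1^2\le C_e\eta\le1$, the divergence is $\eta L/2$, and
$$\sum_k\Big(\int f_k^2\Big)^2=\eta^2L^2/n^2. \tag{20}$$

*Conclusion.* Use the prior that gives the larger of the bounds (19) and (20). On $\mathcal F$ the model belongs to $\mathcal G$. Since $\Sigma\preceq2\sigma^2I$, its index on the original scale is at least $c\Delta$ in case (i) and at least $c\Delta_*$ in case (ii).

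In case (ii), the Hölder constant of $\sigma f_k$ under the first prior is $O(\sigma\sqrt\varphi N^\alpha)$. This is $O(\sqrt\eta)$ by the identity in (18). Under the second prior it is also $O(\sqrt\eta)$. Thus (A4) holds for small $\eta$.

Choose $\eta$ so that also $\mathrm{KL}(P_j\|P_0)\le L/16$. Let $E_j=\{j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p\}$. Since $\sum_jP_0(E_j)\le\sqrt p$, some $j_0$ has $P_0(E_{j_0})\le e^{-L/2}$. The data processing inequality gives
$$P_{j_0}(E_{j_0})\le\frac{L/16+\log2}{L/2}\le\frac14.$$
Since $\mathcal F$ has prior probability at least $1/2$, some model in $\mathcal F$ satisfies (7). ∎

### A.7. Proof of Theorem 4

Here $\mu=\mu_j/\sqrt R$. The block means have covariance at most $I$ in the first three parts and at most $16KI$ in the fourth.

Condition on the first three parts and fix a direction $V$. By Chebyshev's inequality, each block mean $W$ of the fourth part violates
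$$|\langle V,W-\mu\rangle|\le8\sqrt K\|V\| \tag{21}$$
with probability at most $1/4$. By Hoeffding's inequality, at least half of them violate it with probability at most $e^{-2K}$. There are at most $pn^2$ directions in all. Hence, with probability at least $1-\delta/2$, a strict majority satisfies (21) for every direction. On this event no predictor with $\omega_j=0$ is retained.

Fix $j\in\mathcal M$, and choose $B^*$ for this $\mu$ as in Section A.3. Apply Markov's inequality successively to the first three families of Lemma 2. Each centred triple $(W_b^{(i)}-\mu)_{i\le3}$ is regular with probability at least $1-30\cdot10^{-5}>1/2$. The $R$ triples are independent. With probability at least $1-s2^{-R}\ge1-\delta/2$, every active predictor therefore has a direction satisfying (9) with $B=B^*$.

The signal condition makes $\theta/r^4$ as large as we wish, and $B^*\lesssim\theta^{1/4}$. Hence (9) gives $\langle V,\mu\rangle>16\sqrt K\|V\|$. By (21), $j$ is retained.

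For each predictor, the block means cost $O(nqd)$ operations and the tests cost $O(RKqd\log n)$. Since $K\le n$, the operation count follows. ∎
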